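# The Minimax Sub-Optimality Gap of Conservative Peng's Q(λ) in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Oh (2026) bound the sub-optimality gap of Conservative Peng's Q(λ) (CPQL) by quantities that depend on the learned policy, so their bound gives no convergence rate. We prove a bound for the same algorithm that removes this dependence. Our only coverage coefficient is $\chi$, the average $\chi^2$-divergence between the action distributions of the comparator and the behavior policy. With $S$ states, discount $\gamma\ge 1/2$, a fixed number of actions and a large number $N$ of transitions, the gap of suitably tuned CPQL is at most of order

$$
\frac{\chi}{1-\gamma}\cdot\frac{e^{-Y}}{Y},\qquad Y=\sqrt{2\log(1/\gamma)\log(N/S)} .
$$

A lower bound for all algorithms shows that this rate is minimax optimal up to a universal constant. We also show that, even under single-policy concentrability, no state-wise $f$-divergence regularizer improves the dependence on $N$. All results include conservative Q-learning (CQL) as the case $\lambda=0$.

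## 1 Introduction

Offline reinforcement learning (RL) must choose a policy from data collected by another policy. CQL (Kumar et al., 2020) handles the resulting distribution shift by lowering the values of actions that the learner prefers more than the data do. CPQL (Kim and Oh, 2026) combines this penalty, of weight $\alpha$, with the multi-step Peng's Q(λ) operator.

Let $H=1/(1-\gamma)$, and let $\hat\beta$ be the empirical behavior policy. Write $\hat\pi$ for the learned policy and $\hat\mu=\lambda\hat\beta+(1-\lambda)\hat\pi$ for the learned mixture. For rewards bounded by one, Theorem 3 of Kim and Oh (2026) reads

$$
\begin{aligned}
J(\pi^*)-J(\hat\mu)\le{}&2\lambda H^2\,\mathbb E\,d_{\rm TV}(\pi^*,\hat\beta)\\
&+2\alpha(1-\lambda)H\,\mathbb E\Big[d_{\rm TV}(\pi^*,\hat\pi)\big(\xi+\gamma H\chi^2(\hat\pi\|\hat\beta)\big)\Big]+\text{sampling error},
\end{aligned}\tag{1}
$$

where $\xi=\sum_a(\pi^*+\hat\pi)(a|s)/\hat\beta(a|s)$. The second term contains the distance from $\hat\pi$ to $\pi^*$. The sampling error averages $N(s)^{-1/2}$ over the states that $\hat\mu$ visits, where $N(s)$ is the number of samples at $s$. Neither quantity is controlled in advance, and the penalty does not use state counts. This leaves two questions:

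> *Does a penalty on actions alone control the states that the learned policy visits?*
> *What is the best sub-optimality gap that such a penalty can guarantee?*

We answer both. Our contributions are as follows.

- We bound the gap of CPQL for every $\alpha$ and $\lambda$, measuring estimation errors only under the behavior policy (Theorem 2). The bound holds for any dataset, any critic and any estimate of the behavior policy.
- We derive an explicit rate that needs no state coverage (Theorem 3). One choice of $\alpha$ works for all comparators.
- We prove a matching lower bound for all algorithms (Theorem 4 and Corollary 2). To our knowledge, this minimax rate was not previously known.
- We show that no state-wise $f$-divergence regularizer has a polynomial rate under single-policy concentrability, and that CPQL has the best dependence on $N$ in this class (Theorem 5).

## 2 Related Work

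**Conservative value estimation.** Kumar et al. (2020) identify tabular CQL with a $\chi^2$-penalized objective. Their policy improvement bound, like (1), depends on the learned policy. H. Liu et al. (2026) obtain polynomial guarantees for a different form of CQL, which minimizes the penalty and the squared Bellman residual jointly. We study the fixed point that appears in (1). For contextual bandits, Huang et al. (2025) show that a $\chi^2$ penalty absorbs the distribution shift of the learned policy. Our upper bound carries that idea to a state-wise penalty over an infinite horizon.

**Pessimism and behavior regularization.** Count-based pessimism achieves an $N^{-1/2}$ rate under single-policy concentrability (Rashidinejad et al., 2021), with the optimal horizon dependence (Li et al., 2024). Our coverage condition is weaker. Y. Liu et al. (2020), Buckman et al. (2021) and Singh et al. (2022) describe weaknesses of methods that constrain only action probabilities. Theorem 5 determines the resulting rate.

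**Learning without state coverage.** For KL-regularized objectives, Hao et al. (2026) give a pessimism-free bound that is exponential in the inverse temperature. A. Liu (2026) bounds a Rényi divergence between path laws to show that reference data partly cover the KL-regularized optimum. That paper also proves lower bounds by placing a chain in front of two-action states, as our Theorem 4 does. Mehrabi and Wager (2024) study policy evaluation under tail conditions on occupancy ratios. Our results concern unregularized return, under an average bound on action ratios.

## 3 Preliminaries

### 3.1 Markov Decision Process

The MDP has $S$ states, $A$ actions, kernel $P$, initial law $d_0$ and discount $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and have mean $r$. Put

$$
H=\frac1{1-\gamma},\qquad \ell=\log\frac1\gamma,\qquad\text{so that}\qquad \frac1\ell\le H\le 1+\frac1\ell .
$$

A policy $\pi$ has values $V^\pi$ and $Q^\pi$, return $J(\pi)=\mathbb E_{d_0}V^\pi$, and normalized discounted occupancy $d^\pi$. For action distributions $p$ and $b$, let $\chi^2(p\|b)=\sum_a p(a)^2/b(a)-1$, which is infinite unless $p\ll b$. We write $\langle p,q\rangle=\sum_a p(a)q(a)$ and often omit the state argument.

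### 3.2 Off-policy Operators

Let $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$ and $P^\pi Q=P\langle\pi,Q\rangle$. For $\lambda\in[0,1)$, the Peng's Q(λ) operator with behavior policy $b$ can be written as (Kozuno et al., 2021)

$$
\mathcal T_\lambda^{b,\pi}Q=(I-\gamma\lambda P^{b})^{-1}\big(r+\gamma(1-\lambda)P^\pi Q\big).
$$

### 3.3 Offline RL

A dataset gives counts $N(s,a)$ and $N(s)$, an empirical model $(\hat r,\hat P)$, and the policy $\hat\beta(a|s)=N(s,a)/N(s)$. At unseen pairs we set $\hat r=0$ and $\hat P=0$. At unseen states $\hat\beta$ is uniform.

Fix $\alpha>0$. For $\pi\ll\hat\beta$, the CPQL critic is the solution of

$$
\hat Q_\pi=\hat{\mathcal T}_\lambda^{\hat\beta,\pi}\hat Q_\pi-\alpha\big(\pi/\hat\beta-1\big)\tag{2}
$$

on the support of $\hat\beta$, where $\hat{\mathcal T}$ uses the empirical model. As in Kim and Oh (2026), $\hat\pi$ maximizes the estimated value $\langle\lambda\hat\beta+(1-\lambda)\pi,\hat Q_\pi\rangle$. We take the policy that maximizes it at every state, which exists by Proposition 1.

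Let $\beta$ be the true behavior policy. The *action coverage* and the *single-policy concentrability* of $\pi$ are

$$
\chi(\pi)=\mathbb E_{s\sim d^\pi}\,\chi^2(\pi\|\beta)(s),\qquad C(\pi)=\max_{s,a}\frac{d^\pi(s,a)}{d^\beta(s,a)} .
$$

Bounded action coverage is the weaker requirement, because

$$
1+\chi(\pi)=\sum_{s,a}d^\beta(s)\,\pi(a|s)\,\frac{d^\pi(s,a)}{d^\beta(s,a)}\le C(\pi).\tag{3}
$$

In the instances of Theorem 4, $\chi(\pi^*)$ stays bounded while $C(\pi^*)$ is arbitrarily large.

## 4 The Sub-Optimality Gap of Conservative PQL

### 4.1 Towards a Bound without State Coverage

We first rewrite CPQL as a regularized MDP (Geist et al., 2019). Put $\kappa=\alpha/(1-\lambda)$ and define

$$
(\Phi q)(s)=\max_{p\,\ge\,\lambda\hat\beta(\cdot|s)}\Big\{\langle p,q(s,\cdot)\rangle-\kappa\,\chi^2\big(p\,\|\,\hat\beta(\cdot|s)\big)\Big\},\tag{4}
$$

where $p$ ranges over action distributions.

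**Proposition 1.** *The equations $q=\hat r+\gamma\hat PV$ and $V=\Phi q$ have a unique solution, and both $q$ and $V$ take values in $[0,H]$. The CPQL mixture $\hat\mu$ is the maximizer in (4) for this $q$.*

The case $\lambda=0$ is due to Kumar et al. (2020).

Our bounds use the increasing function

$$
\psi(y)=\int_0^y te^t\,dt=1+(y-1)e^y .
$$

Define $y>0$ and $L$ by

$$
\psi(y)=\frac1\kappa,\qquad L=\exp\Big(\frac{y^2}{2\ell}+2y\Big).\tag{5}
$$

The constant $L$ plays the role of a concentrability coefficient that the algorithm enforces on itself. Follow a trajectory and multiply the factors $1+\chi^2(\hat\mu\|\hat\beta)(s_t)$. While this product is at most $L$, errors can be transferred to the behavior distribution at cost $\sqrt L$. Once it exceeds $L$, the penalty already paid covers any overestimate in the rest of the trajectory.

### 4.2 Theoretical Analysis

The first two theorems are deterministic. Let $\beta$ and $\hat\beta$ be any policies, and let $q$ be any function with values in $[0,H]$. Let $V=\Phi q$, and let $\hat\mu$ be the maximizer in (4). Define

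$$
\zeta=q-r-\gamma PV,\qquad h(s)=\Big\|\sqrt{\hat\beta(\cdot|s)}-\sqrt{\beta(\cdot|s)}\Big\|_2,\qquad \varepsilon=\|\zeta\|+4H\|h\|,
$$

where $\|\cdot\|$ is the norm of $L^2(d^\beta)$.

**Theorem 1 (Conservative Value Estimate).** *For all $\alpha>0$ and $\lambda\in[0,1)$,*

$$
\mathbb E_{d_0}V\le J(\hat\mu)+H\sqrt L\,\varepsilon .
$$

**Theorem 2 (Sub-Optimality Gap).** *For all $\alpha>0$, all $\lambda\in[0,1)$ and every policy $\pi$,*

$$
J(\pi)-J(\hat\mu)\le H^2\,\mathbb E_{s\sim d^\pi}\sum_a\big(\lambda\beta(a|s)-\pi(a|s)\big)_+ +\frac{2\alpha H}{1-\lambda}\,\chi(\pi)+2H\sqrt L\,\varepsilon .
$$

We first apply Theorem 2 under the concentration assumption of Kim and Oh (2026), which allows trajectory data.

**Corollary 1 (Replacement for (1)).** *Suppose that $|\hat r-r|\le C_r/\sqrt{N(s,a)}$ and $\|\hat P-P\|_1\le C_P/\sqrt{N(s,a)}$ at every observed pair. Put $K=\max\{H,\,C_r+\gamma HC_P\}$ and $\mu^*=\lambda\hat\beta+(1-\lambda)\pi^*$. Then CPQL satisfies*

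$$
\begin{aligned}
J(\pi^*)-J(\hat\mu)\le{}&\lambda H^2\,\mathbb E_{d^{\mu^*}}d_{\rm TV}(\pi^*,\hat\beta)+2\alpha(1-\lambda)H\,\mathbb E_{d^{\mu^*}}\chi^2(\pi^*\|\hat\beta)\\
&+2HK\sqrt{L\;\mathbb E_{s\sim d^{\hat\beta}}\frac{A}{\max\{N(s),1\}}}\,.
\end{aligned}
$$

For the remaining results, the data are $N$ independent transitions with $(s,a)\sim d^\beta$. For $\delta\in(0,1)$ we define an effective sample size $n$ in two settings.

- **Tabular.** We use the estimates of Section 3.3 and set $n=N/\big(SA\log(6SAN/\delta)\big)$.
- **Finite classes.** A class $\mathfrak M$ contains the true conditional law of the reward and next state, and a class $\Pi$ contains $\beta$. We use the maximum likelihood estimates in (2) and set $n=N/\log\big((|\mathfrak M|+|\Pi|)/\delta\big)$.

Write $Y_m=\sqrt{2\ell\log m}$.

**Theorem 3 (Rate of CPQL).** *Let $\gamma\ge1/2$, $n>1$ and $Y=Y_n$. Choose $\alpha=(1-\lambda)/\psi(\max\{Y/2,\,Y-4\})$. With probability at least $1-\delta$, every policy $\pi$ satisfies*

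$$
J(\pi)-J(\hat\mu)\le 440\,\frac{H\chi(\pi)}{\psi(Y)}+\lambda H^2+2200\,H^2\,n^{-2/\max\{Y,8\}} .
$$

**Discussion of Theorems 2 and 3.** The right side of Corollary 1 contains no $\hat\pi$, and its sampling error is averaged over the behavior policy's own states. The unbounded terms $\xi+\gamma H\chi^2(\hat\pi\|\hat\beta)$ of (1) are replaced by $\chi^2(\pi^*\|\hat\beta)\le\xi-1$. Bound (1) can still be smaller on a particular dataset, for example when $\hat\pi$ happens to equal $\pi^*$.

Theorem 3 uses the true behavior policy, so it remains finite when $\pi$ takes actions absent from the data. For $Y\le1$, its leading term is of order $H^2\chi(\pi)/\log n$. For $Y\ge1$, it is of order $H\chi(\pi)e^{-Y}/Y$. For $Y\ge8$ the last term equals $2200H^2e^{-Y/\ell}$, which is of lower order as $n\to\infty$ because $\ell<1$.

### 4.3 Lower Bounds

**Theorem 4 (All Algorithms).** *Let $\gamma\ge1/2$, $\chi>0$, $N\ge eS$ and $Y=Y_{N/S}$, and suppose that $S\ge2\lceil Y/\ell\rceil+4$. For every algorithm, even one that knows $\beta$, there is an instance with $S$ states, two actions and an optimal policy satisfying $\chi(\pi^*)\le\chi$, on which the expected gap is at least*

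$$
\frac H{72}\min\Big\{e^{-Y},\ \frac{\chi}{\psi(Y)}\Big\}.
$$

**Corollary 2 (Minimax Rate).** *Fix $\gamma\ge1/2$, $\chi>0$ and $A\ge2$. Let $\mathfrak R$ be the minimax expected gap over instances with $S$ states, $A$ actions and an optimal policy satisfying $\chi(\pi^*)\le\chi$. For all sufficiently large $N$ and all $S$ with $\log N\le S\le\sqrt N$,*

$$
\frac1{72}\cdot\frac{H\chi}{\psi(Y_{N/S})}\ \le\ \mathfrak R\ \le\ 441\cdot\frac{H\chi}{\psi(Y_{N/S})} .
$$

*CPQL with any $\lambda\le N^{-1/4}$ attains the upper bound without knowing $\chi$ or $\beta$.*

One might hope for a polynomial rate when the states of $\pi^*$ are also covered. The next theorem rules this out for a whole family of algorithms.

Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$. For $p\ll b$, put $D_f(p\|b)=\sum_a b(a)f(p(a)/b(a))$. The *$f$-regularized algorithm* solves the tabular equations of Proposition 1 with (4) replaced by

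$$
\max_{p\ll\hat\beta}\big\{\langle p,q\rangle-D_f(p\|\hat\beta)\big\},
$$

and returns any maximizer $\hat\mu$. CPQL corresponds to $f(w)=\kappa(w-1)^2$ for $w\ge\lambda$ and $f(w)=\infty$ otherwise. Both KL penalties and hard constraints on the action ratio are also included.

**Theorem 5 (All Behavior Regularizers).** *There is a universal constant $N_0$ with the following property. Let $\gamma\ge1/2$, $N\ge N_0$ and $Y=Y_N\ge1$. For every $f$, which may depend on $N$ and $\gamma$, there is an instance with two actions, at most $2\log N+5$ states and $C(\pi^*)\le8$, on which the $f$-regularized algorithm satisfies*

$$
J(\pi^*)-J(\hat\mu)\ge10^{-4}\,\frac{e^{-Y}}{Y}
$$

*with probability at least $1/12$.*

**Discussion of Theorems 4 and 5.** By (3) and Theorem 3, CPQL has gap $O(He^{-Y}/Y)$ on the class in Theorem 5 when $N$ is large. For fixed $\gamma$, its rate is therefore optimal among $f$-regularized algorithms. On the same class, the pessimistic value iteration of Li et al. (2024) has gap $\tilde O(\sqrt{H^3/N})$. Theorem 5 shows that no analysis of (2) can match that rate.

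Corollary 2 also limits what the multi-step operator can add. The choice $\lambda=0$ is already minimax optimal, so a positive $\lambda$ improves the worst-case rate by at most a constant.

## 5 Conclusion

We replaced the sub-optimality bound of CPQL by one that needs no control of the learned policy, and showed that the resulting rate is minimax optimal under action coverage.

There are three limitations. First, the explicit rates assume independent transitions, although Theorems 1 and 2 and Corollary 1 do not. Second, Theorem 5 matches the upper bound only up to a factor $H$, and it does not cover regularizers chosen from the data. Third, as in (1), we analyze the update (2) and not its log-sum-exp implementation with neural networks.

## A Proof of Technical Lemmas for Theorems

The definition of $\psi$ and the identity $\psi(y)=y^2\int_0^1te^{ty}dt$ give, for $0<y\le z$,

$$
y^2/2\le\psi(y)\le ye^y,\qquad \psi(z)\le(z/y)^2e^{z-y}\,\psi(y).\tag{6}
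$$

The first lemma bounds the penalty needed to build up a large product.

**Lemma 1.** *Let $y$ and $L$ be as in (5). If $x_0,\dots,x_m\ge0$ and $\prod_j(1+x_j)\ge L$, then $\kappa\sum_j\gamma^{-j}x_j\ge H$.*

**Proof.** For $t\ge0$, let $F(t)=\max_{x\ge0}\{e^y\log(1+x)-e^tx\}$. Then $F(t)=e^y(y-t-1)+e^t$ for $t\le y$, and $F(t)=0$ for $t\ge y$. The function $F$ is nonincreasing, with

$$
F(0)=\psi(y),\qquad \int_0^\infty F=\frac{e^yy^2}{2}-\psi(y).
$$

Since $\gamma^{-j}=e^{j\ell}$,

$$
\sum_j\gamma^{-j}x_j\ge e^y\log L-\sum_{j\ge0}F(j\ell)\ge e^y\log L-F(0)-\frac1\ell\int_0^\infty F=2ye^y-\psi(y)+\frac{\psi(y)}\ell .
$$

By (6), the right side is at least $(1+1/\ell)\psi(y)\ge H/\kappa$. ∎

The next lemma moves an action distribution from one behavior policy to another.

**Lemma 2.** *Let $p\ll b$ and $b'$ be action distributions. There is a distribution $p'$ with*

$$
\chi^2(p'\|b')\le\chi^2(p\|b),\qquad d_{\rm TV}(p,p')\le2\sqrt{1+\chi^2(p\|b)}\;\big\|\sqrt b-\sqrt{b'}\big\|_2 .
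$$

*If $p\ge\lambda b$, then also $p'\ge\lambda b'$.*

**Proof.** Consider the kernel that keeps $a$ with probability $\min\{1,b'(a)/b(a)\}$, and otherwise redraws it in proportion to $(b'-b)_+$. It maps $b$ to $b'$. Let $p'$ be the image of $p$. The first claim is the data processing inequality, and the last holds because kernels preserve order. Finally,

$$
d_{\rm TV}(p,p')\le\sum_{a:\,b(a)>0}\frac{p(a)}{\sqrt{b(a)}}\cdot\frac{(b(a)-b'(a))_+}{\sqrt{b(a)}} .
$$

The second factor is at most $2|\sqrt{b(a)}-\sqrt{b'(a)}|$. Cauchy–Schwarz finishes the proof. ∎

The main lemma stops a likelihood ratio by means of a predictable process, which is a classical device (Jacod and Shiryaev, 2003). Here the penalty pays for the stopped part of the trajectory.

**Lemma 3 (Stopped Change of Measure).** *Let $\pi$ be a policy and $g$ a real state-action function. Let $D,x,k,u$ be real state functions with $x\ge\chi^2(\pi\|\beta)$ and $k,u\ge0$. Suppose that, at every state,*

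$$
D\le\min\Big\{H,\ \langle\pi,\,g+\gamma PD\rangle+k\sqrt{1+x}\Big\}+u-\kappa x.\tag{7}
$$

*Then $\mathbb E_{d_0}D\le H\,\mathbb E_{d^\pi}u+H\sqrt L\,(\|g\|+\|k\|)$.*

**Proof.** A subscript $t$ denotes evaluation at $(s_t,a_t)$. Put

$$
Z_t=\prod_{i\le t}(1+x_i),\qquad \tau=\inf\{t\ge0:Z_t>L\}.
$$

The event $\{t<\tau\}$ is determined by $s_0,\dots,s_t$. Apply the second branch of (7) at each time $t<\tau$, and the first branch at time $\tau$. All functions are bounded, so with the convention $\gamma^\infty=0$,

$$
\mathbb E_{d_0}D\le\mathbb E_\pi\Big[\sum_{t<\tau}\gamma^t\big(g_t+k_t\sqrt{1+x_t}\big)+\sum_{t\le\tau}\gamma^tu_t+\Big(\gamma^\tau H-\kappa\sum_{t\le\tau}\gamma^tx_t\Big)\Big].
$$

The last bracket is nonpositive. This is clear if $\tau=\infty$, and otherwise follows from Lemma 1 applied to $x_\tau,x_{\tau-1},\dots,x_0$. The sum involving $u$ has expectation at most $H\,\mathbb E_{d^\pi}u$.

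For the first sum, let $W_t=\prod_{i\le t}\pi(a_i|s_i)/\beta(a_i|s_i)$, with $W_{-1}=Z_{-1}=1$. Under $\beta$, given the history up to $s_t$, the last factor of $W_t$ has second moment at most $1+x_t$. By induction, $\mathbb E_\beta[W_t^2/Z_t]\le1$. On the event $\{t<\tau\}$,

$$
W_t^2\le L\,\frac{W_t^2}{Z_t},\qquad W_{t-1}^2(1+x_t)\le L\,\frac{W_{t-1}^2}{Z_{t-1}} .
$$

Change measure with $W_t$ for the $g$ term and with $W_{t-1}$ for the $k$ term. Cauchy–Schwarz then gives

$$
\mathbb E_\pi\Big[\mathbf 1_{t<\tau}\big(g_t+k_t\sqrt{1+x_t}\big)\Big]\le\sqrt L\Big(\sqrt{\mathbb E_\beta g_t^2}+\sqrt{\mathbb E_\beta k_t^2}\Big).
$$

By Jensen's inequality, $\sum_t\gamma^t\sqrt{\mathbb E_\beta g_t^2}\le H\|g\|$, and likewise for $k$. ∎

**Lemma 4 (Sampling Error).** *In either setting of Theorem 3, the solution in Proposition 1 satisfies $\varepsilon\le20H/\sqrt n$ with probability at least $1-\delta$.*

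**Proof.** It suffices to show that $\|h\|\le4/\sqrt n$ and $\|\zeta\|\le4H/\sqrt n$.

*Tabular setting: the behavior policy.* Put $\iota=\log(6SAN/\delta)$, $\nu=d^\beta$ and $\hat\nu(s,a)=N(s,a)/N$. By Bernstein's inequality, outside an event of probability $2SAe^{-\iota}$, every pair satisfies

$$
|\hat\nu-\nu|\le\sqrt{2\nu\iota/N}+2\iota/(3N).
$$

This implies

$$
\big|\sqrt{\hat\nu}-\sqrt\nu\big|\le2\sqrt{\iota/N},\qquad\text{and hence}\qquad \nu\le2\hat\nu+8\iota/N.\tag{8}
$$

Indeed, the first bound is trivial if $\sqrt{\hat\nu}+\sqrt\nu\le2\sqrt{\iota/N}$, and otherwise follows on dividing by $\sqrt{\hat\nu}+\sqrt\nu$.

Now $\|h\|$ is the Euclidean distance between the arrays $\sqrt{\nu(s)\hat\beta(a|s)}$ and $\sqrt{\nu(s,a)}$. Insert $\sqrt{\hat\nu(s,a)}$ between them. Passing to state marginals does not increase Hellinger distance, so

$$
\|h\|\le2\big\|\sqrt{\hat\nu}-\sqrt\nu\big\|_2\le4/\sqrt n .
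$$

*Tabular setting: the residual.* We use the leave-one-out method of Agarwal et al. (2020) and Li et al. (2024). Condition on the sampled state-action pairs, which fixes $\hat\beta$.

For a state $s$ and $v\in[0,H]$, let $V^{s,v}$ equal $v$ at $s$ and solve the equations of Proposition 1 at all other states. By contraction, $V^{s,v}$ takes values in $[0,H]$, is 1-Lipschitz in $v$ for the sup norm, and equals $V$ when $v=V(s)$. For fixed $v$, it is independent of the rewards and next states sampled at $s$.

Apply Hoeffding's inequality to the samples $r_i+\gamma V^{s,v}(s_i')\in[0,H]$, for each observed pair $(s,a)$ and each $v\in\{0,H/N,\dots,H\}$. Then round $V(s)$ to this grid. Outside an event of probability $2SA(N+1)e^{-\iota}$,

$$
|\zeta(s,a)|\le H\sqrt{\frac{\iota}{2N(s,a)}}+\frac HN\le2H\sqrt{\frac{\iota}{N(s,a)}} .
$$

Also, $|\zeta|\le H$ everywhere. By (8), every pair satisfies $\nu\zeta^2\le16H^2\iota/N$, so $\|\zeta\|\le4H/\sqrt n$. The two failure probabilities sum to at most $\delta$.

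*Finite classes.* We use the standard argument for maximum likelihood. Let a candidate have mean squared Hellinger distance $\Delta^2$ from the truth under $d^\beta$, normalized as in the definition of $h$. Apply Markov's inequality to the square root of the likelihood ratio. The candidate is then at least as likely as the truth with probability at most $(1-\Delta^2/2)^N$.

By a union bound, both estimates have $\Delta^2\le2/n$ with probability at least $1-\delta$. Total variation is at most Hellinger distance. Hence $\|h\|\le\sqrt{2/n}$ and $\|\zeta\|\le H\sqrt{2/n}$. ∎

## B Proof of Theorems

### B.1 Proposition 1

Put $g=\pi/\hat\beta-1$ and $\mu=\lambda\hat\beta+(1-\lambda)\pi$. Since $\langle\hat\beta,g\rangle=0$, we have $\hat P^{\hat\beta}g=0$. Multiplying (2) by $I-\gamma\lambda\hat P^{\hat\beta}$ gives the equivalent equation

$$
\hat Q_\pi=\hat r-\alpha g+\gamma\hat P^\mu\hat Q_\pi .
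$$

Moreover, $\alpha\langle\mu,g\rangle=\alpha(1-\lambda)\chi^2(\pi\|\hat\beta)=\kappa\chi^2(\mu\|\hat\beta)$. The estimated value $\hat V_\pi=\langle\mu,\hat Q_\pi\rangle$ therefore solves

$$
\hat V_\pi=\langle\mu,\hat r+\gamma\hat P\hat V_\pi\rangle-\kappa\chi^2(\mu\|\hat\beta).
$$

As $\pi$ varies, $\mu$ ranges over all policies with $\mu\ge\lambda\hat\beta$ and $\mu\ll\hat\beta$.

The map $V\mapsto\Phi(\hat r+\gamma\hat PV)$ is a monotone $\gamma$-contraction. It preserves the range $[0,H]$ because $\langle\hat\beta,q\rangle\le\Phi q\le\max_aq$. Its fixed point dominates every $\hat V_\pi$. Equality holds at all states exactly for the maximizer in (4), which is unique by strict concavity. ∎

### B.2 Theorem 1

Put $D=V-V^{\hat\mu}$ and $x=\chi^2(\hat\mu\|\hat\beta)$. Then

$$
D=\langle\hat\mu,\,q-Q^{\hat\mu}\rangle-\kappa x,\qquad q-Q^{\hat\mu}=\zeta+\gamma PD\in[-H,H].
$$

At each state, apply Lemma 2 with $(p,b,b')=(\hat\mu,\hat\beta,\beta)$. This gives a policy $\mu'$ with $\chi^2(\mu'\|\beta)\le x$ and $d_{\rm TV}(\hat\mu,\mu')\le2h\sqrt{1+x}$. Hence

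$$
D\le\min\big\{H,\ \langle\mu',\zeta+\gamma PD\rangle+4Hh\sqrt{1+x}\big\}-\kappa x .
$$

Apply Lemma 3 to $\mu'$, with $g=\zeta$, $k=4Hh$ and $u=0$. ∎

### B.3 Theorem 2 and Corollary 1

We may assume that $\chi(\pi)<\infty$. Replace $\pi$ by $\beta$ wherever $d^\pi(s)=0$. This changes neither side of the claim, and it makes $x=\chi^2(\pi\|\beta)$ finite everywhere.

Let $m=\sum_a(\lambda\beta-\pi)_+$, so that $m\le\lambda\,d_{\rm TV}(\pi,\beta)$. Set $\tilde\pi=\pi$ where $m=0$, and elsewhere set

$$
\tilde\pi=\pi+(\lambda\beta-\pi)_+-m\,\frac{(\pi-\beta)_+}{d_{\rm TV}(\pi,\beta)} .
$$

Then $\tilde\pi\ge\lambda\beta$ and $d_{\rm TV}(\pi,\tilde\pi)=m$. Each $\tilde\pi(a)$ lies between $\pi(a)$ and $\beta(a)$, so $\chi^2(\tilde\pi\|\beta)\le x$.

Lemma 2 with $(p,b,b')=(\tilde\pi,\beta,\hat\beta)$ produces a feasible point of (4). Evaluating (4) at that point gives

$$
V\ge\langle\pi,q\rangle-Hm-2Hh\sqrt{1+x}-\kappa x .
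$$

Put $D=V^\pi-V$. Then $D\le H$ and $Q^\pi-q=-\zeta+\gamma PD$. Thus (7) holds with $g=-\zeta$, $k=2Hh$ and $u=Hm+2\kappa x$. Lemma 3 yields

$$
J(\pi)-\mathbb E_{d_0}V\le H^2\,\mathbb E_{d^\pi}m+2\kappa H\chi(\pi)+H\sqrt L\,\varepsilon .
$$

Adding Theorem 1 proves Theorem 2.

For Corollary 1, apply Theorem 2 with $\beta=\hat\beta$ and comparator $\mu^*$. Then $h=0$, $m=0$ and $\chi^2(\mu^*\|\hat\beta)=(1-\lambda)^2\chi^2(\pi^*\|\hat\beta)$. We have $|\zeta|\le K/\sqrt{N(s,a)}$ at observed pairs and $|\zeta|\le H$ elsewhere. Hence

$$
\langle\hat\beta,\zeta^2\rangle(s)\le\frac{K^2A}{\max\{N(s),1\}} .
$$

It remains to add the performance difference identity (Kakade and Langford, 2002):

$$
J(\pi^*)-J(\mu^*)=H\,\mathbb E_{d^{\mu^*}}\langle\pi^*-\mu^*,Q^{\pi^*}\rangle\le\lambda H^2\,\mathbb E_{d^{\mu^*}}d_{\rm TV}(\pi^*,\hat\beta).\qquad∎
$$

### B.4 Theorem 3

By Theorem 2 and Lemma 4, the gap is at most

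$$
\lambda H^2+\frac{2H\chi(\pi)}{\psi(y)}+40H^2\sqrt{L/n},\qquad y=\max\{Y/2,\,Y-4\}.
$$

By (6), $\psi(Y)\le4e^4\psi(y)$. Also,

$$
\log\sqrt{L/n}=y-\frac{Y^2-y^2}{4\ell}.
$$

If $Y\le8$, this is at most $4-\frac38\log n$. If $Y\ge8$, it equals $y-(Y+y)/\ell$, which is at most $-Y/\ell=-(2/Y)\log n$ because $\ell<1$.

In both cases $\sqrt{L/n}\le e^4n^{-2/\max\{Y,8\}}$. The claim follows from $8e^4<440$ and $40e^4<2200$. ∎

### B.5 Theorem 4 and Corollary 2

In the remaining proofs, $z_\theta$ denotes an absorbing state at which every action earns $\theta$. Both $\beta$ and $\pi^*$ take action 1 at such states.

**Construction.** Let $T=\lceil Y/\ell\rceil$ and $U=T\ell$. The states are $z_0$, $z_1$, a chain $c_0,\dots,c_{T-1}$, and $M=S-T-2\ge S/2$ leaves.

- The process starts at $c_0$ with probability $p$, chosen below, and otherwise at $z_0$.
- Rewards on the chain are zero. Action 2 leads to $z_0$. Action 1 advances along the chain, and from $c_{T-1}$ it leads to a uniformly random leaf.
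- At leaf $i$, an unknown action $\sigma_i\in\{1,2\}$ earns 1 and leads to $z_1$. The other action earns 0 and leads to $z_0$.
- The behavior policy has $\beta(1|c_t)=\gamma^t$ and is uniform at the leaves.

The optimal policy follows the chain and then plays $\sigma_i$. Its return is $pe^{-U}H$.

**Coverage.** Using $1-\gamma\le\ell$ and $\sum_{t<T}(1-\gamma^t)\le\int_0^T(1-e^{-\ell t})\,dt$, we get

$$
\chi(\pi^*)=(1-\gamma)\,p\Big[\sum_{t<T}(1-\gamma^t)+\gamma^T\Big]\le pe^{-U}\big(\psi(U)+\ell\big).
$$

Since $N\ge eS$, we have $\ell\le Y^2/2\le\psi(Y)$ and $\ell\le Y$. Since $U\le Y+\ell$ and $e^\ell\le2$, (6) gives $\psi(U)\le8\psi(Y)$. The choice

$$
p=\min\Big\{1,\ \frac{\chi e^U}{9\psi(Y)}\Big\}
$$

therefore ensures $\chi(\pi^*)\le\chi$.

**Gap.** Each leaf has behavior occupancy

$$
\frac{(1-\gamma)\,p\,\gamma^{T(T+1)/2}}{M}\le\frac{e^{-Y^2/(2\ell)}}{S}=\frac1N .
$$

So with probability at least $(1-1/N)^N\ge1/4$, no transition from leaf $i$ is sampled.

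Draw the $\sigma_i$ independently and uniformly. The occupancy $d^\beta$ does not depend on $\sigma$, so on this event the data carry no information about $\sigma_i$. The learner thus plays the wrong action at each leaf with probability at least $1/8$.

A policy $\pi$ has return at most $pe^{-U}H\cdot\frac1M\sum_i\pi(\sigma_i|i)$. The expected gap, averaged over $\sigma$, is therefore at least $pe^{-U}H/8$. Since $e^{-U}\ge e^{-Y}/2$, this proves Theorem 4.

**Corollary 2.** For the lower bound, let any additional actions at the chain and the leaves lead to $z_0$ with zero reward. For large $N$, the conditions of Theorem 4 hold because $T=O(\sqrt{\log N})$. The second entry of the minimum is then the smaller one, because $e^{-Y}\psi(Y)\to\infty$.

For the upper bound, apply Theorem 3 with $\delta=1/N$. Then $\log n=\log(N/S)-O(\log\log N)$, so $Y_{N/S}-Y_n\to0$ and $\psi(Y_{N/S})/\psi(Y_n)\to1$. The terms $\lambda H^2$ and $H^2e^{-Y_n/\ell}$, and the contribution $H/N$ of the failure event, are all $o(1/\psi(Y_n))$. These limits are uniform in $S\le\sqrt N$. ∎

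### B.6 Theorem 5

We show that a weak regularizer follows one lucky sample at the end of a chain, while a strong regularizer avoids an optimal action. The use of a lucky sample follows the bandit example of Rashidinejad et al. (2021). Put

$$
T=\lceil Y/\ell\rceil,\qquad G=\gamma^{T+1}H,\qquad \eta=\frac{G}{48T}.
$$

Since $\gamma^{T+1}\ge e^{-Y}/4$ and $T\le2Y/\ell\le2YH$, we have $\eta/24\ge e^{-Y}/(9216\,Y)$. It suffices to force a gap of $\eta/24$.

The conditions $Y\ge1$ and $\ell<1$ give

$$
\sqrt{2\log N}\le T\le2\log N+1,\qquad H\le2\log N+1,\qquad \gamma^{-T}\le2e^{\sqrt{2\log N}}.\tag{9}
$$

Thus $T\to\infty$, while $T$, $H$ and $\gamma^{-T}$ are all $N^{o(1)}$. Every limit below is uniform in $\gamma$ and $f$.

For $w\ge1$, let $b_w=(1/w,\,1-1/w)$ and define

$$
\phi(w)=\min_{p\ll b_w}\big\{H\,p(2)+D_f(p\|b_w)\big\}\in[0,H].
$$

The function $\phi$ is nondecreasing. Indeed, for $w'<w$, a kernel that turns action 2 into action 1 with a suitable probability maps $b_w$ to $b_{w'}$. It increases neither $p(2)$ nor $D_f$.

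**Case 1: $\phi(w)\le\eta w$ for all $w\ge2$.**

The states are $c_0,\dots,c_T$ and $z_0,z_{1/2},z_1$. The initial law is uniform on $\{c_0,z_1\}$.

- All rewards on the chain equal $1/2$, and action 2 leads to $z_{1/2}$.
- For $t<T$, action 1 leads from $c_t$ to $c_{t+1}$.
- At $c_T$, action 1 leads to $z_1$ with probability $1/4$, and otherwise to $z_0$.

Set $\beta(1|c_t)=1/w_t$, where $w_0=2$, $w_T=T$, and $w_t\in[1,2\gamma^{-t}]$ for $0<t<T$. Then

$$
d^\beta(c_T,1)=\frac{(1-\gamma)\gamma^T}{2\prod_{t\le T}w_t}.
$$

At the lower endpoints of the intervals, this is $N^{-o(1)}$ by (9). At the upper endpoints, it is at most $\gamma^{T^2/2}\le1/N$. By continuity, for large $N$ we can choose the $w_t$ so that $d^\beta(c_T,1)=1/N$.

Taking action 2 at $c_0$ is optimal. Since $\beta$ does so with probability $1/2$, we have $C(\pi^*)\le2$.

Consider the following two events.

1. The pair $(c_T,1)$ is sampled exactly once, and that sample leads to $z_1$.
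2. The state $z_1$ is sampled, $N(c_t)\le2Nd^\beta(c_t)$ for all $t\le T$, and $N(c_t,1)\ge Nd^\beta(c_t,1)/2$ for all $t<T$.

The first event has probability $\frac14(1-1/N)^{N-1}\ge1/(4e)$. Every chain count in the second event has mean at least $T$. By Chernoff bounds, that event fails with probability at most $(2T+1)e^{-T/8}+2^{-N}=o(1)$. For large $N$, both events therefore hold with probability at least $1/12$.

On these events, $1/\hat\beta(1|c_t)\le4w_t$ for every $t\le T$, so

$$
V(c_t)\ge q(c_t,1)-\phi(4w_t)\ge q(c_t,1)-4\eta w_t .
$$

We also have $q(c_T,1)=\frac12+\gamma H$ and $\sum_t\gamma^tw_t\le3T$. Unrolling along the chain gives

$$
V(c_0)\ge\frac H2+\frac G2-12\eta T=\frac H2+\frac G4 .
$$

Let $\rho=\prod_{t\le T}\hat\mu(1|c_t)$. Dropping the nonnegative penalties and using $q(c_t,2)\le H/2$ gives $V(c_0)\le H/2+\rho G/2$. Hence $\rho\ge1/2$.

The true value of $\hat\mu$ at $c_0$ is $H/2-\rho G/4$. The gap is therefore $\rho G/8\ge G/16\ge\eta/24$.

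**Case 2: $\phi(w)>\eta w$ for some $w\ge2$.**

Here $w<H/\eta=N^{o(1)}$. Put $\theta=1-\gamma\phi(w)/(2H)$. The states are $o_0,o_1,o_2$ and $z_0,z_\theta,z_1$, and the process starts at $o_0$.

| State | Action 1 | Action 2 | Behavior probability of action 1 |
|---|---|---|---|
| $o_0$ | reward 1; to $o_1$ with probability $1/w$, else to $z_1$ | reward 1; to $o_1$ | $1/2$ |
| $o_1$ | reward 1; to $o_2$ | reward $\theta$; to $z_\theta$ | $1/2$ |
| $o_2$ | reward 1; to $z_1$ | reward 0; to $z_0$ | $1/(2w)$ |

Always taking action 1 earns $H$ and is optimal. Its occupancy ratios at $(o_0,1)$, $(o_1,1)$, $(o_2,1)$ and $(z_1,1)$ are at most $2$, $2$, $8$ and $4$. Thus $C(\pi^*)\le8$.

Every pair in the support of $d^\beta$ has mass $N^{-o(1)}$. With probability $1-o(1)$, all their counts lie between $4/5$ and $6/5$ of their means. On this event,

$$
0<\hat\beta(1|o_2)\le\frac1w,\qquad \hat\beta(2|o_1)\ge\frac13,
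$$

and the absorbing states are valued exactly. By monotonicity of $\phi$, we have $V(o_2)\le H-\phi(w)$. Hence

$$
q(o_1,1)\le H-\gamma\phi(w)<H-\frac{\gamma\phi(w)}2=q(o_1,2).
$$

Since $D_f\ge0$ and $D_f(\hat\beta\|\hat\beta)=0$, every maximizer satisfies $\langle\hat\mu,q\rangle\ge\langle\hat\beta,q\rangle$. It follows that $\hat\mu(2|o_1)\ge\hat\beta(2|o_1)\ge1/3$.

Every policy reaches $o_1$ at time 1 with probability at least $1/w$. Therefore

$$
J(\pi^*)-J(\hat\mu)\ge\frac\gamma w\cdot\frac13\cdot\frac{\gamma\phi(w)}2\ge\frac\eta{24}.
$$

This completes the proof of Theorem 5. ∎
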